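\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\p}{\mathsf{Pr}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}

\begin{document}
\title{A Randomness Efficient Fast Johnson-Lindenstrauss Transform\\ from Row and Column Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
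\maketitle

\begin{abstract}
The main theorem of Upadhyay (arXiv:1410.2470) states that $\R^n$ has a Johnson-Lindenstrauss embedding into the optimal dimension $r=O(\varepsilon^{-2}\log(1/\delta))$ that uses $2n+n\log n$ random bits and runs in time $O(n\log r)$, provided that $r\le n^{1/2-\tau}$. We give a short, self-contained proof with explicit constants. Its only probabilistic tool is the scalar Chernoff bound that proves the ordinary Johnson-Lindenstrauss lemma for a dense sign matrix. It needs no Talagrand or Hanson-Wright inequality, interpolation, codes, or restricted isometries. The idea is to write the input as a square matrix. After a randomized Hadamard transform, the row norms are controlled by the old column norms, and conversely. Our distribution replaces the random permutation in Upadhyay's construction by a constant number of further Hadamard rounds. We show that some change is needed, since the original distribution fails in part of the stated range.

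\paragraph{Keywords.} Johnson-Lindenstrauss Transform, Randomized Hadamard Transform, Chernoff Bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
Johnson and Lindenstrauss~\cite{JL84} showed that a random linear map into a space of small dimension nearly preserves the length of any fixed vector. We work with the following form of their guarantee.

\begin{definition}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. A distribution $\mathcal D$ on $r\times n$ matrices has the \emph{Johnson-Lindenstrauss property} ({\sf JLP}) with parameters $(\varepsilon,\delta)$ if every unit vector $\bx\in\R^n$ satisfies
\begin{equation}\label{eq:JL}
\p_{\bPhi\sim\mathcal D}\left[\,\left|\,\|\bPhi\bx\|_2^2-1\right|>\varepsilon\right]<\delta .
\end{equation}
\end{definition}

A scaled matrix of independent signs has {\sf JLP} with $r=O(\varepsilon^{-2}\log(1/\delta))$, and the proof is a Chernoff bound~\cite{Ach03}. It costs $rn$ random bits and $O(rn)$ operations per vector. Structured matrices are much cheaper, but the known analyses that cover $r$ close to $\sqrt n$ use considerably deeper tools. We show that the same Chernoff bound is enough. In Section~\ref{sec:main} we use it to prove the following, which is the main theorem of Upadhyay~\cite[Theorem~6]{Upa14}.

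\begin{quote}
{\bf Theorem} (Informal). If $r=O(\varepsilon^{-2}\log(1/\delta))$ is at most $n^{1/2-\tau}$ for a constant $\tau>0$, then {\sf JLP} can be achieved with $r$ rows, $2n+n\log n$ random bits, and $O(n\log r)$ operations per vector.
\end{quote}

\subsection{Contributions and Techniques}
Our contribution is the proof. A transform with this dimension and run-time, and with $O(n)$ random bits, was first obtained by Ailon and Liberty~\cite{AL09}.

\paragraph{The distribution.} We take $\bPhi=\bP\bG_K\cdots\bG_1$ with $K\le\lceil1/\tau\rceil$. Each $\bG_t$ flips signs at random and applies a Hadamard matrix to blocks of at most $r^4$ coordinates. The matrix $\bP$ cuts its input into $r$ consecutive pieces and outputs a randomly signed sum of each.

\medskip\noindent{\sc Proof technique.} The Chernoff bound says that $\bP$ preserves the norm of a unit vector whose $r$ pieces all have squared norm $O(1/r)$. So we only have to balance the pieces, and we never estimate an individual coordinate.

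Suppose for the moment that $n=m^2$, and write the vector as an $m\times m$ matrix $\bX$. The Hadamard matrix of order $m^2$ acts as $\bX\mapsto\bW\bX\bW^{\mathsf T}$, where $\bW$ has order $m$. The right factor does not change the norm of any row. After the sign flips, a row of $\bW\bX$ consists of one randomly signed sum from each column of $\bX$, divided by $\sqrt m$. This is the very operation that $\bP$ performs, so the same Chernoff bound applies to it. It shows that if all squared row and column norms are at most $\mu$ before a round, then with high probability they are at most
\[
\frac2m+\frac{r}{2m}\,\mu
\]
after it. A few rounds bring $\mu$ down to $5/m$, and we take groups of $m/r$ rows as the pieces. For larger $n$ we stack several $m\times m$ matrices, which does not change the argument.

\medskip\noindent{\sc Comparison.} Table~\ref{table} lists the results on which earlier proofs rest. Of the proofs we know that cover the whole range, the most direct is that of Ailon and Liberty. They reduce the $\ell_4$ norm by repeated randomized Hadamard transforms, using the Hausdorff-Young inequality and Talagrand's concentration inequality. They then project with a dual BCH code matrix, which needs an $\ell_2\to\ell_4$ operator bound and Talagrand's inequality again. A further block argument lowers the run-time from $O(n\log n)$ to $O(n\log r)$. Here one elementary lemma handles both the balancing and the projection, and the blocks need no argument of their own.

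\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|p{5.4cm}|}
\hline
Proof & Range (fixed $\varepsilon$) & Run-time & Results used \\ \hline
Ailon-Liberty~\cite{AL09} & $r\le n^{1/2-\tau}$ & $O(n\log r)$ & Talagrand, Hausdorff-Young, dual BCH codes\\ \hline
Upadhyay~\cite{Upa14} & see Section~\ref{sec:fail} & $O(n\log r)$ & Hanson-Wright, Serfling, $\ell_\infty$ bounds of~\cite{AC09,DKS10}\\ \hline
Bamberger-Krahmer~\cite{BK17} & $r\le\sqrt n/\mathrm{polylog}\,n$ & $O(n\log r)$ & Restricted isometry via chaining, Krahmer-Ward~\cite{KW11}, dense {\sf JLP}\\ \hline
Jain {\it et al.}~\cite{JPSSS20} & $r\le\sqrt n/\mathrm{polylog}\,n$ & $O(n\log n)$ & Restricted isometry via chaining, Krahmer-Ward, Kac walk coupling\\ \hline
This paper & $r\le n^{1/2-\tau}$ & $O(n\log r)$ & Scalar Chernoff bound, proved here\\ \hline
\end{tabular}
\caption{Comparison of Proofs of Fast Transforms with Optimal Dimension.}\label{table}
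\end{table}

\paragraph{The original distribution.} Upadhyay's theorem asserts that a suitable distribution exists, and the candidate in~\cite{Upa14} is $\bP\bPi\bG$ with $\bPi$ a random permutation. In Section~\ref{sec:fail} we show that this candidate can fail with probability $\exp(-O(n^{1/3}\log n))$, which is more than the theorem allows. That section explains our change of distribution and is not used in the proof. We make no claim about the differential privacy results of~\cite{Upa14}.

\subsection{Related Works}
The components of our distribution are all known. Ailon and Chazelle~\cite{AC09} introduced the randomized Hadamard transform as a preconditioner. From Ailon and Liberty~\cite{AL09}, the closest earlier work, we take the plan of repeating it until a measure of flatness has contracted, and the use of blocks of size $\mathrm{poly}(r)$. Such blocks also appear in Dasgupta, Kumar, and Sarl\'os~\cite{DKS10}. The matrix $\bP$ is the one in~\cite{Upa14}. It is a CountSketch matrix~\cite{CCF02} with fixed buckets.

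What we add is the choice of row and column norms as the measure of flatness. The resulting estimate (Lemma~\ref{lem:round}) is a relative of Tropp's bound on the row norms of a matrix after a randomized Hadamard transform~\cite[Lemma~3.3]{Tro11}. There all columns share the same signs, and the proof uses concentration for convex functions. Here each column has its own signs, so a scalar bound suffices. The alternation between rows and columns is reminiscent of H{\aa}stad's square lattice shuffle~\cite{Has06}.

Among recent works, Chiclana~\cite{Chi26} obtains the optimal dimension for randomly permuted orthogonal products when $r$ is up to about $n^{1/3}$ (for fixed $\varepsilon$). Sun and Xu~\cite{SX26} embed general symmetric sets using three Hadamard rounds, with extra logarithmic factors in the dimension.

\medskip\noindent{\sc Organization of the paper.} Section~\ref{sec:prelim} proves the Chernoff bound and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:fail} gives the counterexample, and Section~\ref{sec:open} discusses the limits of the argument.

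\section{Preliminaries and Notations}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$, $\bS^{n-1}$ for the unit sphere of $\R^n$, $\I_d$ for the $d\times d$ identity, and $\log$ for the logarithm to base $2$. A \emph{sign} is a uniformly random element of $\{-1,1\}$. Run-time counts arithmetic operations.

For $m$ a power of two, the normalized Hadamard matrix $\bW_m$ is the Kronecker product of $\log m$ copies of $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is orthogonal, its entries are $\pm1/\sqrt m$, and $\bW_{m^2}=\bW_m\otimes\bW_m$. Applying the factors one at a time computes $\bW_m\bx$ in time $O(m\log m)$.

The next lemma is a standard bound of Bernstein type. We include its proof so that nothing is imported. With $\bv_1=\dots=\bv_r=\bx/\sqrt r$, part (a) is the {\sf JLP} of a dense sign matrix~\cite{Ach03}.

\begin{lemma}\label{lem:chernoff}
Let $\bv_1,\dots,\bv_L$ be vectors with $\sum_h\|\bv_h\|_2^2=1$ and $\|\bv_h\|_2^2\le\mu$ for all $h$. Let $S=\sum_h\langle\bsigma_h,\bv_h\rangle^2$, where the entries of $\bsigma_1,\dots,\bsigma_L$ are independent signs. Then for $0<\varepsilon\le1$ and $u>0$,
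\[
\text{\rm(a)}\quad\p\left[|S-1|>\varepsilon\right]\le2e^{-\varepsilon^2/(16\mu)},
\qquad\qquad
\text{\rm(b)}\quad\p\left[S>2+u\mu\right]\le e^{-u/4}.
\]
\end{lemma}
\begin{proof}
Put $Z_h=\langle\bsigma_h,\bv_h\rangle$ and $w_h=\E Z_h^2=\|\bv_h\|_2^2$. In the expansion of $\E Z_h^{2q}$, only monomials with all exponents even survive, and their expectations do not decrease if the signs are replaced by standard Gaussians. Hence, for every integer $q\ge1$,
\[
\E Z_h^{2q}\le1\cdot3\cdots(2q-1)\,w_h^q\le2^{q-1}q!\,w_h^q.
\]
For $|\lambda|\le1/(4\mu)$ we have $2|\lambda|w_h\le1/2$, so
\[
\E e^{\lambda Z_h^2}\le1+\lambda w_h+\frac12\sum_{q\ge2}(2|\lambda|w_h)^q
\le1+\lambda w_h+4\lambda^2w_h^2\le e^{(\lambda+4\lambda^2\mu)w_h}.
\]
The $Z_h$ are independent and $\sum_hw_h=1$, so $\E e^{\lambda(S-1)}\le e^{4\lambda^2\mu}$. Markov's inequality with $\lambda=\pm\varepsilon/(8\mu)$ gives (a), and with $\lambda=1/(4\mu)$ it gives (b).
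\end{proof}

\section{The Distribution and Its Analysis}\label{sec:main}
This section proves the following theorem for the distribution in Figure~\ref{fig:basic}. We establish {\sf JLP} first, and then count the random bits (Section~\ref{sec:bits}) and the operations (Section~\ref{sec:time}).

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and let $r$ be the least power of two with $r\ge80\,\varepsilon^{-2}\ln(3/\delta)$. Suppose that $r\le n^{1/2-\tau}$ for some $\tau>0$. Then there is a distribution on $r\times n$ matrices that can be sampled with at most $2n+n\log n$ random bits and satisfies~\eqref{eq:JL} for every $\bx\in\bS^{n-1}$. For every sample $\bPhi$ and every $\bx\in\R^n$, the product $\bPhi\bx$ can be computed in time $O(\tau^{-1}n\log r)$.
\end{theorem}

In~\cite{Upa14}, $\tau$ is a constant and the run-time is written as $O(n\min\{\log b,\log r\})$, where $b=c_2a\log(a/\delta)$ and $a=c_1\varepsilon^{-1}\log(1/\delta)\log^2(r/\delta)$ for universal constants $c_1,c_2$. This is the same bound, because $r=O(b^2)$. Any larger number of rows is obtained by appending zero rows.

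\begin{figure}[t]
\centering
\fbox{\begin{minipage}{6in}
\medskip
{\bf Parameters:} Let $m$ be the largest power of two with $m\le\min\{r^2,\sqrt n\}$. Since $r\le\sqrt n$ is a power of two, $r$ divides $m$. Let $K$ be the least integer with $(2m/r)^K\ge m$. Put $d=\lceil n/m^2\rceil$ and $N=m^2d$.

\medskip
{\bf Construction of $\bPhi$:} All the signs below are independent.
\begin{enumerate}
\item For $t\in[K]$, let $\bG_t=(\bW_{m^2}\otimes\I_d)\,\bD_t$, where $\bD_t$ is an $N\times N$ diagonal matrix of signs.
\item Cut $[N]$ into $r$ consecutive pieces of length $N/r$. Let $\bP$ be the $r\times N$ matrix whose $h$-th row has signs on the $h$-th piece and zeros elsewhere.
\end{enumerate}
Pad the input $\bx$ with zeros to length $N$ and output $\bPhi\bx=\bP\bG_K\cdots\bG_1\bx$.
\medskip
\end{minipage}}
\caption{The Construction}\label{fig:basic}
\end{figure}

Index the coordinates of $\R^N$ by the triples $(i,j,k)\in[m]\times[m]\times[d]$ in lexicographic order. A vector $\bx$ is then a stack of $d$ matrices of size $m\times m$, in which $x_{ijk}$ is entry $(i,j)$ of the $k$-th matrix. Define its \emph{row masses} and \emph{column masses} by
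\[
R_i(\bx)=\sum_{j,k}x_{ijk}^2,\qquad C_j(\bx)=\sum_{i,k}x_{ijk}^2,
\]
and let $\mu(\bx)$ be the largest of these $2m$ numbers.

\begin{lemma}\label{lem:round}
Let $\bG$ be distributed as $\bG_1$. For every $\bx\in\bS^{N-1}$,
\[
\p\left[\mu(\bG\bx)>\frac2m+\frac r{2m}\,\mu(\bx)\right]\le2m\,e^{-r/8}.
\]
\end{lemma}
\begin{proof}
Write $\bW=\bW_m$, let $\sigma_{ijk}$ be the signs of $\bG$, and let $\bX_k$ be the $m\times m$ matrix with entries $\sigma_{ijk}x_{ijk}$. Since $\bW_{m^2}=\bW\otimes\bW$, the $k$-th matrix of $\bG\bx$ is $\bW\bX_k\bW^{\mathsf T}$. As $\bW$ is orthogonal, its rows have the same norms as those of $\bW\bX_k$. Therefore
\[
m\,R_i(\bG\bx)=\sum_{j,k}\Big(\sum_{\ell=1}^m\big(\sqrt m\,\bW_{i\ell}\,\sigma_{\ell jk}\big)\,x_{\ell jk}\Big)^2 .
\]
Fix $i$. Since $\sqrt m\,\bW_{i\ell}=\pm1$, the coefficients $\sqrt m\,\bW_{i\ell}\,\sigma_{\ell jk}$ are independent signs. So the right side is the variable $S$ of Lemma~\ref{lem:chernoff} for the vectors $\bv_{jk}=(x_{\ell jk})_{\ell\in[m]}$. Their squared norms add up to $1$, and $\|\bv_{jk}\|_2^2\le C_j(\bx)\le\mu(\bx)$. Part (b) with $u=r/2$ gives
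\[
\p\left[m\,R_i(\bG\bx)>2+\frac r2\,\mu(\bx)\right]\le e^{-r/8}.
\]
Transposing all the matrices gives the same bound for each $C_j(\bG\bx)$. A union bound over the $2m$ masses finishes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:JL}]
Let $\bx^{(0)}$ be the padded unit input and let $\bx^{(t)}=\bG_t\bx^{(t-1)}$. These are unit vectors, because each $\bG_t$ is orthogonal. Put $\rho=r/(2m)$, so that $\rho\le1/2$ and $\rho^K\le1/m$. Apply Lemma~\ref{lem:round} to each round, conditioned on the earlier ones. Except with probability $2Km\,e^{-r/8}$, we have $\mu(\bx^{(t)})\le2/m+\rho\,\mu(\bx^{(t-1)})$ for all $t\in[K]$. Since $\mu(\bx^{(0)})\le1$, this gives
\[
\mu(\bx^{(K)})\le\frac2m\left(1+\rho+\rho^2+\cdots\right)+\rho^K\le\frac5m .
\]
Fix any $\bG_1,\dots,\bG_K$ for which this holds. Each piece used by $\bP$ consists of all the triples whose first index lies in a set of $m/r$ values. So each piece of $\bx^{(K)}$ has squared norm at most $5/r$. Lemma~\ref{lem:chernoff}(a), applied to these $r$ pieces, yields
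\[
\p_{\bP}\left[\,\left|\,\|\bP\bx^{(K)}\|_2^2-1\right|>\varepsilon\right]\le2e^{-\varepsilon^2r/80}\le2\delta/3 .
\]
It remains to bound $2Km\,e^{-r/8}$. We have $K\le\log m$ because $2m/r\ge2$. Also $r\ge256$, because $r$ is a power of two and $80\ln6>128$. Hence $2Km\le m^2\le r^4<e^{r/10}$, and $2Km\,e^{-r/8}<e^{-r/40}\le\delta/3$. The total failure probability is less than $\delta$.
\end{proof}

\subsection{Counting the Random Bits}\label{sec:bits}
Each of $\bD_1,\dots,\bD_K$ and $\bP$ takes $N$ bits. Since $N<n+m^2\le2n$ and $K\le\log m\le\frac12\log n$, the total is
\[
(K+1)N\le2n+n\log n .
\]

\subsection{Bounding the Run-time}\label{sec:time}
Applying $\bG_t$ takes $N$ sign flips and $d$ Hadamard transforms of order $m^2\le r^4$, which is $O(n\log r)$ operations. Applying $\bP$ takes $O(n)$ operations. To bound $K$, note that $\tau<1/2$ because $r>1$. If $m=r^2$, then $2m/r>m^{1/2}\ge m^\tau$. Otherwise $2m>\sqrt n$, and $2m/r>n^\tau\ge m^\tau$. In both cases $K\le\lceil1/\tau\rceil$, so the run-time is $O(\tau^{-1}n\log r)$. This completes the proof of Theorem~\ref{thm:main}. \qed

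\medskip
The last bound on $K$ also shows that the number of random bits is $O(n/\tau)$, which is linear in $n$ for constant $\tau$.

\section{Failure of the Construction with One Round and a Permutation}\label{sec:fail}
The basic distribution of~\cite[Figure~1 and Section~3.1]{Upa14} is $\bP\bPi\bW_n\bD$. Here $\bD$ is a diagonal matrix of signs, $\bPi$ is a uniform permutation matrix, and $\bP$ is as in Figure~\ref{fig:basic} with $N=n$. We omit the factor $r^{-1/2}$ printed there, which would make the expected squared norm $1/r$.

The example below combines two familiar ideas. The input is the indicator of a subspace, as in~\cite[Section~8]{Upa14} and~\cite{FHL22}, and the bad event is an overloaded bucket, as in lower bounds for feature hashing~\cite{FKL18}. Chiclana~\cite[Remark~1.6]{Chi26} gives a closely related cube-root obstruction for randomly permuted orthogonal products.

\begin{proposition}\label{prop:fail}
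Let $s\ge16$ be a power of two, let $n=s^3$, and let $r\le\sqrt n$ divide $n$. There is an $\bx\in\bS^{n-1}$ with
\[
\p\left[\|\bP\bPi\bW_n\bD\bx\|_2^2\ge4\right]\ge2^{-s-1}(4r)^{-2s}=\exp\left(-O(n^{1/3}\log n)\right).
\]
\end{proposition}
\begin{proof}
Let $\bx$ equal $s^{-1/2}$ on the first $s$ coordinates and $0$ elsewhere. With probability $2^{-s}$ we have $\bD\bx=\bx$. Since $\bW_n=\bW_{s^2}\otimes\bW_s$, the vector $\bW_n\bx$ has $s^2$ entries equal to $1/s$. Mark $2s$ of them. A piece has length $n/r\ge s^{3/2}\ge4s$, so $\bPi$ sends all the marked entries to the first piece with probability
\[
\prod_{i=0}^{2s-1}\frac{n/r-i}{n-i}\ge(2r)^{-2s}.
\]
Given such a $\bPi$, the matrix $\bP$ assigns $+1$ to all of them with probability $2^{-2s}$. Independently, the rest of the first signed sum is non-negative with probability at least $1/2$, by symmetry. When all these events occur, the first output coordinate is at least $2$.
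\end{proof}

Now take $\varepsilon=1/2$ and $\delta=\exp(-n^{2/5})$. For large $n$, any $r=O(\varepsilon^{-2}\log(1/\delta))$ is at most $n^{1/2-1/20}$, yet the probability in Proposition~\ref{prop:fail} exceeds $\delta$. The block size $b$ of~\cite{Upa14} is larger than $n$ for these parameters, so the block-diagonal variant has only one block. The gap is in the proof of~\cite[Lemma~8]{Upa14}. It needs $n/r\ge\varepsilon^{-2}\log(n/\delta)\log(2r/\delta)$, which does not follow from $r\le n^{1/2-\tau}$.

\section{Discussion and Open Problems}\label{sec:open}
We used $\tau$ only in Section~\ref{sec:time}. For every $r\le\sqrt n$, the construction therefore has {\sf JLP} and uses at most $2n+n\log n$ bits. Its run-time in that range is $O(n\log^2r)$, since $K\le\log m\le2\log r$.

The square root enters through the shape of the matrices. A round contracts by the factor $r/(2m)$, and an $m\times m$ matrix must fit into $O(n)$ coordinates. This leaves two questions.
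\begin{enumerate}
\item Can an equally elementary argument give run-time $O(n\log r)$ for $r=\sqrt n$, or for larger $r$?
\item How many rounds does $\bP\bG_K\cdots\bG_1$ really need as $\tau\to0$?
\end{enumerate}

\end{document}
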